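# Space as Memory: State Space Neural Operators Emulate Attention in Two or More Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Factorized neural operators save parameters by communicating along one coordinate axis at a time. We show that in dimension $d\ge2$ this restriction costs the state space neural operator (SS-NO) almost nothing in parameter count. Every integral-kernel network with $S$ bounded weights, including networks with attention, can be approximated on the unit Lipschitz ball to uniform error $\varepsilon$ by an SS-NO with $O(S+\log(1/\varepsilon))$ nonzero parameters. The emulator uses ReLU together with the original activations, and it has large weights and fine-scale hidden states. For a fixed axial kernel that is analytic and nonvanishing on each side of the origin, emulation with polynomial overhead is possible if and only if $d\ge2$ and the kernel is singular at the origin.

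We apply these results to unforced periodic 2D flows with initial vorticity in a $C^s$ ball, for non-integer $s>1$. For the Euler equations, SS-NO needs only polylogarithmically many parameters, the factorized Fourier neural operator needs $\Theta(\varepsilon^{-1/s})$, and the full Fourier neural operator needs $\Omega(\varepsilon^{-2/s})$. For the Navier–Stokes equations, both factorized models need only polylogarithmically many parameters, while the full model needs a power of $1/\varepsilon$.

## 1 Introduction

A neural operator alternates pointwise networks with a mechanism that moves information across the domain. The Fourier neural operator (FNO) uses a truncated Fourier series (Li et al., 2021). Its factorized variant (F-FNO) uses one such series per axis (Tran et al., 2023). The state space neural operator of Koren & Lanthaler (2026) uses forward and backward linear recurrences along each axis. Attention, by contrast, lets every pair of points interact in a way that depends on the data.

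Koren & Lanthaler prove that a convolutional architecture is universal once it has a *full field of view*. Their criterion covers FNO, F-FNO and SS-NO alike, and says nothing about size. Their experiments do distinguish the three: on 2D flows, an SS-NO with 0.37 million parameters outperforms an F-FNO with 2.2 million and an FNO with 67 million. This leaves a basic question open. When an operator has a compact representation in some architecture, does it also have a compact factorized one? Results on sequence models suggest that it need not, since a recurrence with a small state cannot copy its input.

We show that the answer for SS-NO is positive as soon as the domain has two dimensions. Each line of the domain carries its own state, so one axis can store an entire input function and a second axis can store a copy. The plane they span then contains every pair of points. We obtain three results for Lipschitz or Hölder inputs, with size measured by the number of nonzero parameters.

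1. For $d\ge2$, SS-NO emulates every integral-kernel network with a constant-factor overhead, plus a term logarithmic in the accuracy and in the network's Lipschitz constants (Theorem 4.1).
2. Among fixed axial kernels that are analytic and nonvanishing on each side of the origin, the efficient ones are exactly those with a singularity, and only for $d\ge2$ (Theorem 4.3).
3. For unforced periodic 2D flows, F-FNO is exponentially more compact than FNO on the Navier–Stokes equations, and SS-NO is exponentially more compact than F-FNO on the Euler equations (Theorem 5.1).

## 2 Related Work

### 2.1 Neural Operators

Kovachki et al. (2023) describe layers whose kernel depends on the hidden state, and identify attention as a special case; see also Calvello et al. (2024). Lanthaler, Li & Stuart (2023) show that a single global average suffices for universality. General Lipschitz operators suffer from a curse of parametric complexity (Lanthaler & Stuart, 2023), so it is natural to compare architectures one operator at a time.

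Size bounds for specific equations usually come from emulating a numerical method. For inputs of finite smoothness, spectral methods give FNOs whose size is algebraic in $1/\varepsilon$ (Kovachki, Lanthaler & Mishra, 2021; Chandramoorthy et al., 2026). Picard iteration gives polylogarithmic depth, but the kernel rank or the spectral weights must still be paid for (Furuya et al., 2024; Schaeffer, 2026). We also use Picard iteration. For SS-NO, Bendahi et al. (2026) study stability and discretization error. We know of no earlier emulation theorem for SS-NO that preserves parameter counts.

### 2.2 State Space Models and Communication

Structured state space layers were developed for sequences (Gu et al., 2022). In that setting the size of the state limits copying and function composition (Jelassi et al., 2024; Zubić et al., 2026). Our lower bound for $d=1$ is a continuous form of this obstruction.

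Several of our tools are established. Row and column operations on an array indexed by pairs are standard in parallel computing (Leighton, 1992), and Maron et al. (2019) use them to emulate message passing. Here the array must be built inside the physical domain, and the result must be returned to every point. For this we use iterated tent maps (Telgarsky, 2016) as an approximate space-filling curve; compare Schmidt-Hieber (2021). Our lower bounds combine the Borsuk–Ulam method of DeVore et al. (1989) with the cut-and-paste argument of communication complexity (Yao, 1979).

## 3 Methodology

### 3.1 Problem Formulation

Let $D=[0,1]^d$. Vectors carry the maximum norm $|\cdot|$ unless stated otherwise. The input set is

$$\mathcal U=\{u:D\to\mathbb R:\ |u|\le1,\ \operatorname{Lip}(u)\le1\}.$$

The *error* between two operators is the supremum of their difference over inputs and over $x\in D$. Throughout, $0<\varepsilon<1/2$. The *size* of a network is its number of nonzero parameters, counted separately in each layer. We assume that every neuron has at least one.

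### 3.2 Convolutional Architectures

A convolutional neural operator starts from $(u(x),x)$, applies layers

$$v\mapsto\sigma(Wv+b+\mathcal Kv),$$

and ends with a pointwise affine map. Widths may vary. Layers with $\mathcal K=0$ are called pointwise. The activation $\sigma$ is ReLU unless stated otherwise. Convolution along axis $j$ is

$$(\kappa*_jv)(x)=\int_0^1\kappa(x_j-t)\,v(x_1,\dots,x_{j-1},t,x_{j+1},\dots,x_d)\,dt .$$

**FNO.** The operator $\mathcal K$ is convolution over $D$ with a matrix-valued trigonometric polynomial. Its parameters are the Fourier coefficients.

**F-FNO.** Here $\mathcal Kv=\sum_j\kappa_j*_jv$, where each $\kappa_j$ is a matrix-valued trigonometric polynomial in one variable.

**SS-NO.** Again $\mathcal Kv=\sum_j\kappa_j*_jv$. Each $\kappa_j$ is the sum of a forward and a backward kernel, with separate parameters, of the form

$$\kappa_\pm(t)=\mathbf 1_{\{\pm t>0\}}\operatorname{Re}\sum_k e^{-\rho_k|t|+i\xi_kt}\,C_kB_k^{\top},\qquad\rho_k\ge0 .$$

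This is the spatial part of the model of Koren & Lanthaler. We do not use its temporal module.

Both factorized models contain the *axis average* $v\mapsto1*_jv$. SS-NO also contains the *cumulative integral* $v\mapsto\mathbf 1_{\{t>0\}}*_jv$. All our constructions use one axis per layer.

### 3.3 Kernel Networks

We compare these architectures with a much more permissive class.

**Definition.** A *kernel network* $\mathcal N$ with latent dimension $m\ge d$ has states $v_\ell:[0,1]^m\to\mathbb R^{H_\ell}$ given by $v_0(z)=u(z_1,\dots,z_d)$ and

$$v_\ell(z)=\int_{[0,1]^m}\Phi_\ell\big(z,z',v_{\ell-1}(z),v_{\ell-1}(z')\big)\,dz',\qquad\ell=1,\dots,L. \tag{1}$$

Each $\Phi_\ell$ is a feed-forward network with Lipschitz activations. The output is $\mathcal N(u)(x)=v_L(x,0,\dots,0)$. The size $S$ is the total size of the $\Phi_\ell$, and the *gain* is

$$\Lambda=\prod_{\ell=1}^L2\lambda_\ell,\qquad\lambda_\ell=\max\{1,\operatorname{Lip}\Phi_\ell,|\Phi_\ell(0)|\}.$$

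By induction, all states are bounded by $\Lambda$ and are $\Lambda$-Lipschitz when $u\in\mathcal U$. If the weights are bounded by a constant and the activations come from a fixed finite list, then $\log\Lambda=O(S)$.

Pointwise layers are the case in which $\Phi_\ell$ ignores $z'$ and $v_{\ell-1}(z')$. Softmax attention,

$$v\mapsto\frac{\int e^{\langle Qv(z),Kv(z')\rangle}\,Vv(z')\,dz'}{\int e^{\langle Qv(z),Kv(z')\rangle}\,dz'},$$

takes two layers of the form (1), with size proportional to its own. This representation uses the square, exponential and reciprocal as activations, truncated outside the range in use. Latent dimensions $m>d$ allow, for example, attention over space and time.

## 4 Theory

### 4.1 Emulation with Constant Overhead

**Theorem 4.1.** *Let $d\ge2$, and let $\mathcal N$ be a kernel network with $L$ layers, size $S$ and gain $\Lambda$. There is an SS-NO $\Psi$ that approximates $\mathcal N$ on $\mathcal U$ with error at most $\varepsilon$ and satisfies*

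$$\operatorname{size}(\Psi)\le C\big(S+\log(\Lambda/\varepsilon)\big),\qquad C=C(d,m).$$

*It uses ReLU and the activations of $\mathcal N$. It has $2L+d+2$ nonlocal layers, and all its damping rates and frequencies are zero. Each of its weights is either a weight of $\mathcal N$, up to sign, or a dyadic rational with $O(\log(\Lambda/\varepsilon))$ digits.*

The proof is in Appendix A. For bounded weights and a fixed list of activations, the bound is $O(S+\log(1/\varepsilon))$. Every algebraic approximation rate attained on $\mathcal U$ by such kernel networks, with fixed $m$, is therefore attained by SS-NO.

The emulator pays with resolution, since its hidden states vary on finer scales than its input. On a 2D grid this price is quadratic, as it is for attention itself.

**Proposition 4.2.** *Let $d=m=2$ and let $n$ be a power of two. Evaluate $\mathcal N$ on a grid of $N=n^2$ points, with integrals replaced by averages. Repeat each input value on an $n\times n$ block of an $N\times N$ grid. On this finer grid, an SS-NO of size $O(S+\log N)$, with activations as above, reproduces every output value exactly at one point of the corresponding block. This holds for all inputs bounded by one, and evaluation takes $O((S+\log N)N^2)$ operations.*

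### 4.2 A Sharp Criterion for Efficiency

Universality requires no tuning of the kernel. We next ask which untuned kernels are also efficient.

Fix a function $g$ on $[-1,1]$ that equals $g_+$ on $(0,1]$ and $g_-$ on $[-1,0)$. Assume that $g_+$ and $g_-$ are real analytic and have no zeros on the closed intervals $[0,1]$ and $[-1,0]$, respectively. A *$g$-network* is a ReLU convolutional neural operator with $\mathcal Kv=\sum_jA_j(g*_jv)$ and trainable matrices $A_j$. Every such architecture has a full field of view.

**Definition.** The kernel $g$ is *efficient* in dimension $d$ if for every $m\ge d$ there is a constant $C$ with the following property. Each ReLU kernel network of latent dimension $m$ and size $S$, with weights in $[-2,2]$, can be approximated on $\mathcal U$ to any error $\varepsilon$ by a $g$-network with weights in $[-2,2]$ and size at most $C(S+\log(1/\varepsilon))^C$.

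**Theorem 4.3.** *A kernel $g$ as above is efficient if and only if $d\ge2$ and $g$ is singular at the origin, meaning that $g_+^{(r)}(0)\ne g_-^{(r)}(0)$ for some $r\ge0$.*

For example, $e^{-\rho|t|}$ is efficient in $d\ge2$ for every fixed $\rho>0$, while $e^{-t^2}$ never is. The proof is in Appendix B. It also shows that training the kernels does not help when $d=1$: an SS-NO then needs size $\Omega(1/\varepsilon)$ to approximate the reflection $u(x)\mapsto u(1-x)$ on $\mathcal U$.

### 4.3 The Price of Fourier Truncation

The singularity is needed only in the last nonlocal layer, which returns the result to physical space. F-FNO can perform the rest of the emulation, and pays only for the bandwidth of the output.

**Theorem 4.4.** *Let $d\ge2$. Suppose that a kernel network of size $S$ and gain $\Lambda$ approximates an operator $\mathcal G$ with error $\varepsilon$ on a subset of $\mathcal U$. Suppose also that each $\mathcal G(u)$ is uniformly within $\varepsilon$ of a function that is a trigonometric polynomial of degree $K\ge1$ in $x_1$. Then an F-FNO, with activations as in Theorem 4.1 and size at most $C(d,m)\,(S+K+\log(\Lambda/\varepsilon))$, approximates $\mathcal G$ with error at most $8\varepsilon$.*

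## 5 Results for the 2D Navier–Stokes and Euler Equations

On the torus $\mathbb R^2/\mathbb Z^2$, consider

$$\partial_t\omega+(\mathsf B*\omega)\cdot\nabla\omega=\nu\Delta\omega,\qquad\omega(0)=\omega_0, \tag{2}$$

where $\mathsf B$ is the Biot–Savart kernel. Fix $T>0$, $\nu\ge0$ and a non-integer $s>1$. Let $\mathcal U_s$ be the mean-zero functions in the unit ball of $C^s$, with the norm chosen so that $\mathcal U_s\subset\mathcal U$. Let $\mathcal G(\omega_0)=\omega(T)$.

**Theorem 5.1.** *As $\varepsilon\to0$, the smallest size of a ReLU network that approximates $\mathcal G$ on $\mathcal U_s$ with error $\varepsilon$ obeys the following bounds.*

| | FNO | F-FNO | SS-NO |
|---|---|---|---|
| Navier–Stokes ($\nu>0$) | $\Omega(\varepsilon^{-1/(2s+14)})$ | $O(\log^C(1/\varepsilon))$ | $O(\log^C(1/\varepsilon))$ |
| Euler ($\nu=0$) | $\Omega(\varepsilon^{-2/s})$ | $\Theta(\varepsilon^{-1/s})$ | $O(\log^C(1/\varepsilon))$ |

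*The constants depend on $T$, $\nu$ and $s$. The lower bounds hold for all depths, real weights and continuous activations, and for every choice of retained Fourier modes.*

The upper bounds are proved in Appendix C and the lower bounds in Appendix D.

**Navier–Stokes.** The output is analytic, so logarithmically many modes describe it. However, fine scales of the input interact before they dissipate, and their interaction feeds the large scales. A small FNO cannot compute this interaction. Factorization thus gives an exponential gain in expressivity per parameter.

**Euler.** Fine scales survive and are transported. To output $n^2$ independent values that have moved, an FNO needs about $n^2$ global coefficients, and an F-FNO needs about $n$ coefficients per line. A scan can deliver different information to every point of a line, and escapes both bounds.

## 6 Conclusion and Future Work

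A full field of view makes a factorized architecture universal. For the kernels considered here, a second dimension and a singularity make it efficient as well. SS-NO has both in $d\ge2$, and on Lipschitz inputs it matches the parameter count of every kernel network up to a constant factor and a logarithmic term. On unforced 2D incompressible flows, the three architectures separate in the order observed by Koren & Lanthaler.

It remains open to extend the criterion to kernels that are not factorized, to find the exact FNO exponents in Theorem 5.1, and to determine the best trade-off between parameters and hidden resolution.

## References

- H. Bahouri, J.-Y. Chemin, R. Danchin. *Fourier Analysis and Nonlinear Partial Differential Equations*. Springer, 2011.
- A. Bendahi, A. Fradin, J. Peralez, J. Digne, M. Nadri. Stability and discretization error of state space model neural operators. arXiv:2605.18905, 2026.
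- E. Calvello, N. Kovachki, M. Levine, A. Stuart. Continuum attention for neural operators. arXiv:2406.06486, 2024.
- N. Chandramoorthy, D. Sanz-Alonso, N. Waniorek. From spectral methods to sample complexity bounds for Fourier neural operators. arXiv:2607.00320, 2026.
- R. DeVore, R. Howard, C. Micchelli. Optimal nonlinear approximation. *Manuscripta Math.* 63, 1989.
- C. Foias, R. Temam. Gevrey class regularity for the solutions of the Navier–Stokes equations. *J. Funct. Anal.* 87, 1989.
- T. Furuya, K. Taniguchi, S. Okuda. Quantitative approximation for neural operators in nonlinear parabolic equations. arXiv:2410.02151, 2024.
- A. Gu, K. Goel, C. Ré. Efficiently modeling long sequences with structured state spaces. *ICLR*, 2022.
- S. Jelassi, D. Brandfonbrener, S. Kakade, E. Malach. Repeat after me: Transformers are better than state space models at copying. *ICML*, 2024.
- N. Koren, S. Lanthaler. Merging memory and space: A state space neural operator. *TMLR*, 2026. arXiv:2507.23428.
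- N. Kovachki, S. Lanthaler, S. Mishra. On universal approximation and error bounds for Fourier neural operators. *JMLR* 22, 2021.
- N. Kovachki et al. Neural operator: Learning maps between function spaces with applications to PDEs. *JMLR* 24, 2023.
- S. Lanthaler, Z. Li, A. Stuart. Nonlocality and nonlinearity implies universality in operator learning. arXiv:2304.13221, 2023.
- S. Lanthaler, A. Stuart. The parametric complexity of operator learning. arXiv:2306.15924, 2023.
- F. T. Leighton. *Introduction to Parallel Algorithms and Architectures*. Morgan Kaufmann, 1992.
- Z. Li et al. Fourier neural operator for parametric partial differential equations. *ICLR*, 2021.
- C. Marchioro, M. Pulvirenti. *Mathematical Theory of Incompressible Nonviscous Fluids*. Springer, 1994.
- H. Maron, H. Ben-Hamu, N. Shamir, Y. Lipman. Invariant and equivariant graph networks. *ICLR*, 2019.
- H. Schaeffer. Neural network approximation and structural complexity of semilinear PDEs with lower bounds. arXiv:2610.40384, 2026.
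- J. Schmidt-Hieber. The Kolmogorov–Arnold representation theorem revisited. *Neural Networks* 137, 2021.
- M. Telgarsky. Benefits of depth in neural networks. *COLT*, 2016.
- A. Tran, A. Mathews, L. Xie, C. S. Ong. Factorized Fourier neural operators. *ICLR*, 2023.
- A. C. Yao. Some complexity questions related to distributive computing. *STOC*, 1979.
- D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks* 94, 2017.
- V. Yudovich. Non-stationary flows of an ideal incompressible fluid. *Zh. Vychisl. Mat. Mat. Fiz.* 3, 1963.
- N. Zubić, Q. Li, Y. Wang, D. Scaramuzza. On the expressive power and limitations of multi-layer SSMs. arXiv:2604.14501, 2026.

## A Emulation of Kernel Networks

In this appendix, $\sigma$ is ReLU and constants depend only on $d$ and $m$. Scalar operations act channel by channel. Since $t=\sigma(t)-\sigma(-t)$, we may use layers without activation at a constant-factor cost in size.

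### A.1 Intuitive Explanation

Let $\gamma$ be a curve that nearly fills the latent cube. We store a state $v$ as the function $v(\gamma(x_1))$. Keeping only its values near the diagonal $x_1=x_2$ and averaging over $x_1$ produces $v(\gamma(x_2))$. The point $(x_1,x_2)$ can now evaluate $\Phi_\ell$ on the corresponding pair of latent points, and an average over $x_2$ completes the layer. At the end, we concentrate the result near the curve and spread it out with one scan.

### A.2 Windows and a Zigzag Curve

For $c\in[0,1]^p$ and $0<w<1$, the cube $Q(c)=(1-w)c+[0,w]^p$ lies in $[0,1]^p$ and contains $c$. Given $M\ge1$, define

$$\operatorname{win}_w(a;y,c)=w^{-p}\,\sigma\big(a+M-2Mw^{-2}\operatorname{dist}_{\ell^1}(y,Q(c))\big)-M .$$

This is a ReLU network in $(a,y,c)$ with $O(p)$ weights.

**Lemma A.1.** *Let $f:[0,1]^p\to\mathbb R$ be $\lambda$-Lipschitz. Let $\tilde f$ be continuous, with $|\tilde f|\le M$ and $|\tilde f-f|\le e$. Then*

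$$\Big|\int_{[0,1]^p}\operatorname{win}_w(\tilde f(y);y,c)\,dy-f(c)\Big|\le e+\lambda w+2\cdot3^pMw .$$

*Proof.* Consider $\operatorname{win}_w+M$. On $Q(c)$ it equals $w^{-p}(\tilde f+M)$, so its integral there is within $e+\lambda w$ of $f(c)+M$. It vanishes at distance at least $w^2$ from $Q(c)$. On the remaining shell it lies in $[0,2Mw^{-p}]$, and the shell has volume at most $(w+2w^2)^p-w^p\le3^pw^{p+1}$. ∎

We sometimes *freeze* coordinates in (1). This means that, for a given output channel, some coordinates of $z'$ are not integrated. They are set instead to 1-Lipschitz functions of $z$ with values in $[0,1]$, computed by ReLU networks of bounded size.

**Lemma A.2.** *Consider a network of size $S$ and gain $\Lambda$ with frozen coordinates in $L'$ of its layers. On $\mathcal U$ it is within $\varepsilon$ of a kernel network with the same number of layers, size at most $CS$, and gain $\Lambda'$ satisfying $\log\Lambda'\le C(L'+1)\log(\Lambda/\varepsilon)$.*

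*Proof.* The states and integrands are still bounded by $\Lambda$ and $\Lambda$-Lipschitz. Take a power of two $M\in[2\Lambda,4\Lambda]$. Apply $\operatorname{win}_w$ to each affected output of $\Phi_\ell$, with $y$ the frozen coordinates and $c$ their prescribed values, and integrate over all of $z'$.

By Lemma A.1, the state errors satisfy $e_\ell\le\lambda_\ell e_{\ell-1}+C\Lambda w$, as long as $\lambda_\ell e_{\ell-1}\le1$. Hence $e_\ell\le C\Lambda^2w$. Take a power of two $w$ comparable to $\varepsilon/(C\Lambda^2)$. Each affected $\lambda_\ell$ grows by at most a fixed power of $\Lambda/\varepsilon$. ∎

Let $\tau(t)=2\sigma(t)-4\sigma(t-\frac12)$ be the tent map on $[0,1]$, with iterates $\tau^j$. Define

$$\gamma(t)=\big(t,\tau^n(t),\tau^{2n}(t),\dots,\tau^{(m-1)n}(t)\big).$$

This curve is $2^{mn}$-Lipschitz and is computed with $O(n)$ weights.

**Lemma A.3.** *The dyadic intervals of length $2^{-mn}$ can be matched bijectively with the closed dyadic cubes of side $2^{-n}$ so that $\gamma$ maps each interval into its cube. Consequently, $|\int_0^1F\circ\gamma-\int_{[0,1]^m}F|$ is at most the average oscillation of $F$ over these cubes. For Lipschitz $F$, it is at most $2^{-n}\operatorname{Lip}F$.*

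*Proof.* The map $\tau^n$ sends each dyadic interval of length $2^{-n}$ affinely onto $[0,1]$. It sends the subintervals of length $2^{-mn}$ bijectively onto the dyadic intervals of length $2^{-(m-1)n}$. Induction on $m$ gives the matching. Matched intervals and cubes have equal measure, which gives the estimate. ∎

### A.3 Axis Averages Emulate Weakly

Call $k:[-1,1]\to\mathbb R$ a *test kernel* if $|k|\le1$ and $k$ is 1-Lipschitz on each of $[-1,0)$ and $(0,1]$.

**Proposition A.4.** *Let $d\ge2$, and let $\mathcal N$ be a kernel network, possibly with several output channels. There is a network of size at most $C(S+\log(\Lambda/\varepsilon))$, made of pointwise layers and $2L+d-1$ axis-averaging layers, whose output $Y$ satisfies*

$$|k*_1(Y-\mathcal N(u))|\le\varepsilon\quad\text{on }D$$

*for every $u\in\mathcal U$ and every test kernel $k$. Its activations and weights are as described in Theorem 4.1.*

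*Proof.* Take a power of two $M\in[2\Lambda,4\Lambda]$. The numbers $n$ and $w$ are chosen below. Put $w'=2^{-(m+1)n}$. The network first computes $\gamma(x_1)$ and $\gamma(x_2)$, and carries these and $x$ through all later layers. We construct channels $V_\ell(x_1)$ with small error $e_\ell=\sup|V_\ell-v_\ell\circ\gamma|$. Our choice of $n$ will ensure that $e_\ell\le1$, so that $|V_\ell|\le M$.

**Loading the input.** With $d-1$ axis averages, compute

$$V_0(x_1)=\int\operatorname{win}_{w'}\big(u(x);(x_2,\dots,x_d),(\gamma_2(x_1),\dots,\gamma_d(x_1))\big)\,dx_2\cdots dx_d .$$

Lemma A.1 gives $e_0\le CMw'$.

**One kernel layer.** With two axis averages, compute

$$V'(x_2)=\int_0^1\operatorname{win}_{w'}(V_{\ell-1}(x_1);x_1,x_2)\,dx_1,$$

$$V_\ell(x_1)=\int_0^1\Phi_\ell\big(\gamma(x_1),\gamma(x_2),V_{\ell-1}(x_1),V'(x_2)\big)\,dx_2 .$$

The function $v_{\ell-1}\circ\gamma$ is $2^{mn}\Lambda$-Lipschitz. By Lemma A.1, it differs from $V'$ by at most $e_{\ell-1}+CM2^{-n}$. The integrand in (1) is $\Lambda$-Lipschitz in $z'$. Lemma A.3 therefore gives

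$$e_\ell\le\lambda_\ell\,(e_{\ell-1}+CM2^{-n}),\qquad\text{and hence}\qquad e_\ell\le CM\Lambda2^{-n}.$$

**Unloading the output.** Write $\tilde z=(z_2,\dots,z_m)$ and $\tilde\gamma=(\gamma_2,\dots,\gamma_m)$. Let $\tilde x=(x_2,\dots,x_d,0,\dots,0)\in[0,1]^{m-1}$. Set

$$Y(x)=\operatorname{win}_w\big(V_L(x_1);\tilde\gamma(x_1),\tilde x\big).$$

Fix $x$ and a test kernel $k$, and let

$$F(z)=k(x_1-z_1)\operatorname{win}_w(v_L(z);\tilde z,\tilde x).$$

We make three comparisons.

- Since $\gamma_1(t)=t$, the value $(k*_1Y)(x)$ is within $w^{1-m}e_L$ of $\int F\circ\gamma$.
- On each side of the hyperplane $z_1=x_1$, both $|F|$ and $\operatorname{Lip}F$ are at most $CMw^{-m-1}$. The cubes meeting this hyperplane have total volume at most $2^{1-n}$. By Lemma A.3, $\int F\circ\gamma$ is within $CMw^{-m-1}2^{-n}$ of $\int F$.
- By Lemma A.1 in the variables $\tilde z$, the integral $\int F$ is within $CMw$ of $(k*_1\mathcal N(u))(x)$.

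The total error is at most $CM(w+\Lambda w^{-m-1}2^{-n})$. Choose a power of two $w$ comparable to $\varepsilon/(CM)$, and then choose $n=O(\log(\Lambda/\varepsilon))$ large enough.

**Counting parameters.** The curves cost $O(n)$ weights. Each $\Phi_\ell$ is used once. Windows and averages cost $O(1)$ weights per state channel, and carrying coordinates costs $O(1)$ per layer of $\Phi_\ell$. The total numbers of state channels and of such layers are $O(S)$. All new weights are dyadic rationals with $O(n)$ digits. ∎

### A.4 Proof of Theorem 4.1

Let $h$ be a power of two comparable to $\varepsilon/(C\Lambda)$. Append one layer with all coordinates frozen and two output channels,

$$p(z)=\frac{v_L(\min\{z_1+h,1\},\tilde z)-v_L(z)}h,\qquad q(z)=v_L(0,\tilde z).$$

Write $\bar v(t)=v_L(\min\{t,1\},\tilde x)$. Then

$$\int_0^{x_1}p(t,\tilde x)\,dt+\int_0^1q(t,\tilde x)\,dt=\frac1h\int_{x_1}^{x_1+h}\bar v-\frac1h\int_0^h\bar v+\bar v(0).$$

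The right side is within $2\Lambda h$ of $\bar v(x_1)=\mathcal N(u)(x)$.

Apply Lemma A.2 with $L'=1$, and then Proposition A.4, both with accuracy $\varepsilon/8$. The logarithm of the gain remains $O(\log(\Lambda/\varepsilon))$. Since $\mathbf 1_{\{t>0\}}$ and $1$ are test kernels, one further SS-NO layer computes the left side within $\varepsilon/2$. The number of nonlocal layers is $2(L+1)+(d-1)+1$. ∎

### A.5 Proof of Theorem 4.4

Let $k$ be the de la Vallée Poussin kernel that reproduces trigonometric polynomials of degree $K$. It has degree less than $2K$, its $L^1$ norm over a period is at most 3, and $k/(CK^2)$ is a test kernel. Apply Proposition A.4 with accuracy $\varepsilon/(CK^2)$ and output $k*_1Y$. This costs $O(K)$ further parameters. The error is at most

$$|k*_1(Y-\mathcal N(u))|+|k*_1(\mathcal N(u)-\mathcal G(u))|+|k*_1\mathcal G(u)-\mathcal G(u)|\le\varepsilon+3\varepsilon+4\varepsilon .\qquad∎$$

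### A.6 Proof of Proposition 4.2

Index the fine grid by $(p,q)\in\{0,\dots,N-1\}^2$. Write $p=np_1+p_2$ with $0\le p_1,p_2<n$, and let column $p$ store the state at the coarse point $(p_1,p_2)$. Binary long division computes $p_1$ and $p_2$ with $O(\log N)$ weights, because $\sigma(i+1)-\sigma(i)=\mathbf 1_{\{i\ge0\}}$ on the integers. The same applies to $q$.

For $|a|\le M$ and integer $i$, we have the exact window

$$\sigma(a+M-2M|i|)=(a+M)\mathbf 1_{\{i=0\}}.$$

Repeat the first two steps of Proposition A.4, loading with $i=q-np_2$ and transposing with $i=p-q$. Every step is now exact. The point $(p,np_2)$ lies in block $(p_1,p_2)$ and holds the required output. Each parameter costs $O(N^2)$ operations. ∎

## B Proof of the Sharp Criterion

### B.1 Small Networks

Given $N\ge2$, call a ReLU network *small* if its size and the logarithm of its largest weight are $N^{O(1)}$. The product of the Lipschitz constants of its layers is then at most $2^{N^{O(1)}}$. A small network can be rewritten as a small network with weights in $[-2,2]$: divide each layer by a power of two, and follow it by doubling layers.

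Multiplication on $[-A,A]^2$ can be approximated within $\delta$ using $O(\log(A/\delta))$ weights, of magnitude polynomial in $A$ (Yarotsky, 2017, Proposition 3). Consider a computation with $N^{O(1)}$ additions and multiplications whose intermediate values are at most $2^{N^{O(1)}}$. Each operation amplifies errors by at most $2^{N^{O(1)}}$. A small network can therefore perform the computation within $2^{-N^c}$, for any fixed $c$. This covers:

- a fixed analytic function on a compact box, through its truncated Chebyshev series;
- $1/t$ on $[2^{-N},2^N]$, through Newton's iteration;
- $e^{-t}$ on $[0,2^N]$ and $e^{i2^Nt}$ on $[0,1]$, through repeated squaring.

### B.2 Sufficiency in Theorem 4.3

Let $d\ge2$ and let $g$ be singular. Put $N=\lceil S+\log(1/\varepsilon)\rceil$, so that $\log\Lambda=O(N)$. Constants may depend on $g$.

**A full field of view gives axis averages.** Fix an axis and suppress the other variables. Let $f$ be a channel with $|f|\le A$, and set

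$$F=g*\big(f(t)/g_-(-t)\big).$$

Then $F(0)=\int_0^1f$. Since $g$ has bounded variation, $F$ is $CA$-Lipschitz. Let $\chi\ge0$ be piecewise linear, with unit mass and support in $[0,w]$, where $w<1/3$. For $x\ge w$,

$$\frac{(g*(\chi F))(x)}{g_+(x)}=\int_0^1f+O(Aw).$$

The mirror construction works for $x\le1-w$. Blend the two with a piecewise linear partition of unity that switches on $[1/3,2/3]$.

By B.1, a small $g$-network thus approximates an axis average within $2^{-N^c}$ on all channels bounded by $2^{N^c}$. We may substitute it for every average in a small network. By Proposition A.4, small $g$-networks can therefore approximate both $g*_1\mathcal N'(u)$ and $1*_1\mathcal N'(u)$, for any small kernel network $\mathcal N'$.

**A singularity recovers point values.** Let $r$ be minimal with $J=g_+^{(r)}(0)-g_-^{(r)}(0)\ne0$. For $f\in C^{r+1}([0,1])$, integrate by parts $r+1$ times on $[0,x]$ and on $[x,1]$. This gives

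$$g*f^{(r+1)}=Jf+g^{(r+1)}*f+\sum_{q=0}^r\Big[g_-^{(q)}(x-1)f^{(r-q)}(1)-g_+^{(q)}(x)f^{(r-q)}(0)\Big], \tag{3}$$

where $g^{(r+1)}$ is taken piecewise.

Let $\varphi$ be proportional to $y^{r+2}(1-y)^{r+2}$ on $[0,1]$ and zero elsewhere, with unit mass. Define

$$\bar v(z)=\int_0^1w^{-1}\varphi\Big(\frac{t-(1-w)z_1}w\Big)\,v_L(t,\tilde z)\,dt,\qquad f(z)=e^{i\xi z_1}\bar v(z).$$

The function $\bar v$ is $C^{r+1}$ in $z_1$, bounded by $\Lambda$ and $\Lambda$-Lipschitz, and $|\bar v-v_L|\le\Lambda w$. One more integration by parts gives $|g^{(r+1)}*_1f|\le C\Lambda/\xi$. Take $1/w$ and $\xi$ to be powers of two comparable to $C\Lambda/\varepsilon$. By (3), up to an error $\varepsilon/2$,

$$\mathcal N(u)(x)\approx J^{-1}e^{-i\xi x_1}\Big(g*_1\partial_1^{r+1}f-\text{boundary terms}\Big)(x_1,\tilde x). \tag{4}$$

Both $\partial_1^{r+1}f(z)$ and the boundary values $\partial_1^qf(0,\tilde z)$, $\partial_1^qf(1,\tilde z)$ have the form $\int_0^1k(z_1,t)v_L(t,\tilde z)\,dt$. In each case B.1 approximates $k$, because the relevant derivatives of $\varphi$ are polynomials in the argument clipped to $[0,1]$. By Lemma A.2, a small kernel network computes the real and imaginary parts of all these quantities within $\varepsilon/C$.

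The first step now supplies the convolution in (4). It also supplies the boundary values, which are independent of $z_1$ and so equal their own axis averages. The remaining multiplications are covered by B.1. Thus $g$ is efficient. ∎

### B.3 Necessity in Theorem 4.3

We use the Borsuk–Ulam theorem in the following form. A continuous map from the unit sphere of any norm on $\mathbb R^a$ to $\mathbb R^b$, with $b<a$, takes equal values at some pair $\pm\theta$.

Let $\mathcal Ru(x)=u(1-x_1,x_2,\dots,x_d)$. This is a single frozen layer. By Lemma A.2 and B.1, it is within $\varepsilon$ of a ReLU kernel network with weights in $[-2,2]$ and polylogarithmic size. It suffices to show that $g$-networks approximating $\mathcal R$ cannot have polylogarithmic size.

Suppose that a $g$-network of size $P$, with weights in $[-2,2]$, approximates $\mathcal R$ within $\varepsilon$. Approximate $g_\pm$ within $Ce^{-cq}$ by polynomials of degree $q$. If $g$ is not singular, it is analytic on $[-1,1]$, and we use a single polynomial. This replacement changes the output by at most $C^Pe^{-cq}$. With $q=O(P+\log(1/\varepsilon))$, the new network has error at most $2\varepsilon$.

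Divide $[0,\frac12]^d$ into $n^d$ cubes with centers $x_i$. For $|\theta|=1$, set

$$u_\theta(x)=\sum_i\theta_i\,\sigma\Big(\frac1{4n}-|x-x_i|\Big)\in\mathcal U .$$

At the reflected centers $x_i'$, we have $u_\theta(x_i')=0$ and $\mathcal Ru_\theta(x_i')=\theta_i/(4n)$.

**Case 1: $g$ is not singular.** On any axis-parallel line, the convolution terms along that line are determined by at most $P(q+1)$ moments of hidden states. By induction over the layers, the output at $x_i'$ is determined by the moments on the $d$ lines through it. The points $x_i'$ lie on $dn^{d-1}$ such lines in total.

**Case 2: $d=1$.** The input vanishes on $[\frac12,1]$. By induction over the layers, all hidden states there are determined by at most $P(q+1)$ moments over $[0,\frac12]$.

In either case, the outputs at the $x_i'$ are determined by at most $dn^{d-1}P(q+1)$ numbers that depend continuously on $\theta$. Take $n=dP(q+1)+1$. Then these outputs agree for some pair $\pm\theta$, while the targets differ by $1/(2n)$ at some $x_i'$. Hence $2\varepsilon\ge1/(4n)$, which gives

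$$P\,\big(P+\log(1/\varepsilon)\big)\ge c/\varepsilon .\qquad∎$$

For a one-dimensional SS-NO with arbitrary parameters, use the forward states at $x=\frac12$ in place of the moments in Case 2. These are at most $2P$ real numbers, and no approximation of the kernel is needed. The same argument gives $P=\Omega(1/\varepsilon)$.

## C Upper Bounds for Incompressible Flows

We construct ReLU kernel networks with frozen coordinates that approximate $\mathcal G$ and are small with respect to $N=\lceil\log(1/\varepsilon)\rceil$. Lemma A.2 and Theorems 4.1 and 4.4 then give the upper bounds in Theorem 5.1.

We use the following classical facts, which hold uniformly on $\mathcal U_s$.

- Equation (2) has a unique global solution, and $|\omega|\le1$.
- For $\nu>0$, the Fourier coefficients satisfy $|\hat\omega_k(T)|\le Ce^{-c|k|}$ (Foias & Temam, 1989). Theorem 4.4 thus applies with $K=O(N)$.
- For $\nu=0$, vorticity is transported by an area-preserving flow, and $\omega(T)$ is bounded in $C^s$ (Marchioro & Pulvirenti, 1994, Ch. 2; Bahouri et al., 2011, Ch. 7). By Jackson's theorem, Theorem 4.4 applies with $K=O(\varepsilon^{-1/s})$.

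Let $\|y\|$ be the distance from $y$ to $\mathbb Z^2$. Then $|\mathsf B(y)|\le C/\|y\|$ and $|\nabla\mathsf B(y)|\le C/\|y\|^2$. On a bounded box, $\mathsf B$ is an analytic function plus finitely many translates of $y^\perp/(2\pi(y_1^2+y_2^2))$. By B.1, for $J=O(N)$ there is a small network $\widehat{\mathsf B}$ that is within $e^{-J}$ of $\mathsf B$ at all points of the box with $\|y\|\ge e^{-J}$.

In both constructions $m=3$, and the third latent variable encodes time through $t=T(1-z_3)$.

### C.1 Navier–Stokes

Let $h_t$ be the periodic heat kernel with diffusivity $\nu$. Write $\bar f$ for $f$ clipped to $[-1,1]$, and define

$$\Gamma(f)(t)=h_t*\omega_0-\int_0^t\nabla h_{t-t'}*\big((\mathsf B*\bar f)\,\bar f\big)(t')\,dt' ,$$

where the vector components are summed. The solution $\omega$ is a fixed point of $\Gamma$. We have $\mathsf B\in L^1$ and $\|\nabla h_t\|_{L^1}\le Ct^{-1/2}$. Hence, for a sufficiently large constant $\beta$, the map $\Gamma$ contracts by a factor $1/2$ in the norm $\sup_te^{-\beta t}\|f(t)\|_\infty$.

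Put $\mu=e^{-J}$ and make three changes to $\Gamma$.

- Replace $\mathsf B$ by $\widehat{\mathsf B}$ clipped at height $C/\mu$. The $L^1$ error is $O(\mu)$.
- Replace $h_t$ by $h_{t+\mu}$. The first term changes by $O(\sqrt\mu)$ because $\omega_0$ is Lipschitz. So does the second, because $\|\nabla h_{t+\mu}-\nabla h_t\|_{L^1}\le C\min\{t^{-1/2},\mu t^{-3/2}\}$.
- Replace $\mathbf 1_{\{t'<t\}}$ by a ramp that rises on $0\le t-t'\le\mu$. This costs $O(\sqrt\mu)$.

For $\mu\le t\le T+\mu$, the kernel $h_t$ and its gradient are approximated within $\mu$ by a sum of $O(J)$ Gaussians and its gradient. By B.1, a bounded number of small layers therefore approximates $\Gamma$ within $C\sqrt\mu$, uniformly in $f$. The layer that computes $\mathsf B*\bar f$ has $t'$ frozen at $t$.

Starting from zero, $J$ iterations give error at most $Ce^{\beta T}(2^{-J}+\sqrt\mu)$. This is below $\varepsilon$ for some $J=O(N)$. ∎

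### C.2 Euler

The particle trajectories $X(t,a)\in\mathbb R^2$ satisfy $X(0,a)=a$ and

$$\partial_tX(t,a)=\int\mathsf B\big(X(t,a)-X(t,a')\big)\,\omega_0(a')\,da' .$$

Fix $R\ge1$ with $|X(t,a)-a|\le R$. We use Picard iteration with a cutoff that follows the current error, in the spirit of Yudovich (1963). For a constant $\beta$ chosen below, let

$$\delta_k(t)=\min\{1,\exp(1-ke^{-\beta t})\},\qquad0\le k\le J .$$

Note that $\delta_k\ge e^{-J}$. Starting from $X_0(t,a)=a$, we construct $X_k$ with

$$|X_k(t,a)-X(t,a)|\le2R\,\delta_k(t). \tag{5}$$

**The iteration.** Take $C_0\ge1+\sup_y\|y\||\mathsf B(y)|$. Interpolating $2C_0/\delta_k$ at the times where it halves gives a piecewise linear function $b_k$, with $O(J)$ pieces, such that $C_0/\delta_k\le b_k\le4C_0/\delta_k$. Let $\mathsf B_{k,t}$ be $\widehat{\mathsf B}$ clipped at height $b_k(t)$. With $\delta=\delta_k(t)$, we have $|\mathsf B_{k,t}|\le4C_0/\delta$, and $|\mathsf B_{k,t}(y)-\mathsf B(y)|\le\delta$ when $\|y\|\ge\delta$. Define

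$$U_k(t,a)=\int\mathsf B_{k,t}\big(X_k(t,a)-X_k(t,a')\big)\,\omega_0(a')\,da' .$$

Let $X_{k+1}(t,a)-a$ be $\int_0^tU_k(t',a)\,dt'$, computed within $Re^{-J}$ and then clipped to $[-R,R]^2$. By B.1 this takes three small layers: one with $t'$ frozen, one with $a'$ frozen and a ramp in time, and one pointwise.

**The error estimate.** Assume (5) for $k$. As $a'$ varies, $y=X(t,a)-X(t,a')$ is uniformly distributed on the torus. The argument of $\mathsf B_{k,t}$ is within $4R\delta$ of $y$. The integrands defining $U_k$ and $\partial_tX$ therefore differ by at most

$$C/\delta+C/\|y\|\quad\text{if }\|y\|\le8R\delta,\qquad\qquad\delta+C\delta/\|y\|^2\quad\text{otherwise}.$$

Integration gives

$$|U_k-\partial_tX|\le C_*\,\delta_k\big(1+\log(1/\delta_k)\big),$$

where $C_*$ is independent of $k$ and $\beta$.

If $\delta_{k+1}(t)=1$, clipping gives (5) for $k+1$. Otherwise $\delta_{k+1}<1$ on $[0,t]$. Since $\delta_{k+1}\le\delta_k\le e\,\delta_{k+1}$, on this interval we have

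$$\delta_k\big(1+\log(1/\delta_k)\big)\le e\,\delta_{k+1}\big(1+\log(1/\delta_{k+1})\big)=\frac e\beta\,\delta_{k+1}' .$$

Take $\beta=eC_*/R$. The error at time $t$ is then at most $R\delta_{k+1}(t)+Re^{-J}$, which proves (5) for $k+1$.

**The output.** Let $\varphi(y)=c\,\varepsilon^{-3}\sigma(\varepsilon-\|y\|)$ have unit mass on the torus. By area preservation,

$$(\varphi*\omega(T))(x)=\int\varphi(x-X(T,a'))\,\omega_0(a')\,da' .$$

This is within $C\varepsilon$ of $\omega(T,x)$. Replacing $X$ by $X_J$ changes it by at most $C\varepsilon^{-3}\delta_J(T)$, which is below $\varepsilon$ for some $J=O(N)$. One last small layer, with $t'$ frozen at $T$, approximates the resulting integral. Rescaling $\varepsilon$ completes the proof. ∎

## D Lower Bounds for Incompressible Flows

An FNO of size $P$ uses at most $P$ complex Fourier coefficients of its hidden states. Given these, its output at $x$ depends only on $x$ and the input value at $x$. For an F-FNO, the same holds given at most $P$ complex coefficients on each of the two axis-parallel lines through $x$. Both statements follow by induction over the layers. All these coefficients depend continuously on the input.

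### D.1 Euler

Choose a smooth, mean-zero steady shear flow $(U(x_2),0)$ whose vorticity $\omega_*$ has $C^s$ norm at most $1/2$. Arrange that $U$ equals a constant $U_0$ on a strip, with $0<U_0T<1/2$. Thus $\omega_*=0$ on that strip. Put $a=(U_0T,0)$, and choose a square $Q$ in the strip that is disjoint from $Q+a$.

Divide $Q$ into $n^2$ squares of side $h\asymp1/n$, with centers $x_i$. Let $\varphi$ be smooth and of mean zero, supported in $(-\frac12,\frac12)^2$ and equal to one on $[-\frac14,\frac14]^2$. For a small constant $c$ and $|\theta|=1$, the function

$$\omega_\theta=\omega_*+c\,h^s\sum_i\theta_i\,\varphi\big((x-x_i)/h\big)$$

belongs to $\mathcal U_s$.

Let $\omega$ be the corresponding solution. The difference $\zeta=\omega-\omega_*$ satisfies

$$\partial_t\zeta+(\mathsf B*\omega)\cdot\nabla\zeta=-(\mathsf B*\zeta)\cdot\nabla\omega_* .$$

Grönwall's inequality gives $|\zeta|\le Cch^s$ on $[0,T]$. The velocity is therefore within $Cch^s$ of the shear flow. By Grönwall's inequality again, the trajectory that reaches $x_i+a$ at time $T$ starts within $Cch^s$ of $x_i$. For small $c$ this distance is at most $h/4$, so

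$$\mathcal G(\omega_\theta)(x_i+a)=c\,h^s\theta_i,\qquad\text{whereas}\qquad\omega_\theta(x_i+a)=0 .$$

The outputs of an FNO at the $n^2$ points $x_i+a$ are thus determined by $2P$ real numbers. These points lie on $2n$ axis-parallel lines, so the outputs of an F-FNO are determined by $4nP$ real numbers. If the relevant count is below $n^2$, the Borsuk–Ulam theorem gives a pair $\pm\theta$ with equal outputs, and the error is at least $ch^s$.

Take $n$ to be the least integer above $\sqrt{2P}$ for an FNO, and $n=4P+1$ for an F-FNO. This gives $P=\Omega(\varepsilon^{-2/s})$ and $P=\Omega(\varepsilon^{-1/s})$, respectively. ∎

### D.2 Navier–Stokes

For an operator $\mathcal F$ and functions $a,b$, define the mixed difference

$$\Box\mathcal F=\mathcal F(a+b)+\mathcal F(-a-b)-\mathcal F(a-b)-\mathcal F(-a+b).$$

We find $a$ and $b$ for which this vanishes for a given FNO but is large for $\mathcal G$. In this subsection, $|\cdot|$ is the Euclidean norm.

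**The quadratic interaction.** Let $j=(1,1)$ and $\nu'=4\pi^2\nu$. The bilinear term in Duhamel's formula is bounded on $L^\infty$. Iterating the formula once gives

$$\widehat{\mathcal G(f)}_j=e^{-2\nu'T}\hat f_j+\sum_{k\ne0,j}q(k)\hat f_k\hat f_{j-k}+O(\|f\|_\infty^3),$$

where, with $l=j-k$,

$$q(k)=-\frac{k_1-k_2}2\Big(\frac1{|k|^2}-\frac1{|l|^2}\Big)\int_0^Te^{-2\nu'(T-t)}e^{-\nu'(|k|^2+|l|^2)t}\,dt .$$

We have $q(k)=q(l)$. Since $|l|^2-|k|^2=2-2(k_1+k_2)$,

$$q(k)=c_1\frac{k_1^2-k_2^2}{|k|^6}+O(|k|^{-5}),\qquad c_1=\frac{e^{-2\nu'T}}{2\nu'} . \tag{6}$$

**The test inputs.** Choose smooth, mean-zero periodic functions $\alpha,\beta$ with disjoint supports such that

$$c_0=\sum_{r\ne0}r^{-4}\hat\alpha_r\hat\beta_{-r}\ne0 .$$

To see that they exist, note that $\sum_{r\ne0}r^{-4}e^{2\pi irt}$ is a quartic polynomial on $(0,1)$. Take $\alpha,\beta$ to be derivatives of narrow nonnegative bumps, separated by a distance at which its second derivative is nonzero.

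Given an FNO $\Psi$ of size $P$, put $n=4P+1$ and $M=Rn$, where $R\ge3$ is a large fixed integer. For $\theta$ in the Euclidean unit sphere of $\mathbb R^n$, let $p(x_2)=\sum_{\ell=1}^n\theta_\ell\cos(2\pi\ell x_2)$, and set

$$a=\eta\,\alpha(Mx_1)\,p(x_2),\qquad b=\eta\,\beta(Mx_1)\,p(x_2)\cos\big(2\pi(x_1+x_2)\big),\qquad\eta=c\,n^{-s-5}.$$

These functions have mean zero, supremum norm $O(\eta\sqrt n)$ and $C^s$ norm $O(\eta\sqrt n\,M^s)$. For small $c$, all four inputs $\pm a\pm b$ lie in $\mathcal U_s$. By (6),

$$\sum_kq(k)\hat a_k\hat b_{j-k}=\frac{\eta^2}8\sum_{\ell=1}^n\theta_\ell^2\sum_{r\ne0}\hat\alpha_r\hat\beta_{-r}\sum_\pm q(Mr,\pm\ell)=\frac{c_1\eta^2}{4M^4}\big(c_0+O(1/R)\big).$$

The $j$th Fourier coefficient of $\Box\mathcal G$ is eight times this sum, plus $O(\eta^3n^{3/2})$. Fix $R$ large and then $c$ small. Since $s>1$, the remainder is at most half the main term. For every $\theta$, we obtain

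$$\|\Box\mathcal G\|_\infty\ge c'\,n^{-2s-14}. \tag{7}$$

**Cut and paste.** Let $E=\{x:\alpha(Mx_1)\ne0\}$. Split each Fourier coefficient used by $\Psi$ into its integrals over $E$ and over the complement. For the input $a+b$, this gives at most $4P<n$ real numbers that depend continuously on $\theta$. By the Borsuk–Ulam theorem, there is a $\theta$ for which these numbers agree on the inputs $a+b$ and $-a-b$.

The input $a-b$ equals $a+b$ on $E$ and equals $-a-b$ off $E$. We claim that its hidden states have the same property. If this holds before a layer, then each Fourier coefficient used by that layer is the same for all three inputs. The layer therefore applies the same pointwise map to all three, and the property persists.

Similarly, the hidden states for $-a+b$ agree with those for $-a-b$ on $E$, and with those for $a+b$ off $E$. Hence $\Box\Psi=0$. If $\Psi$ has error $\varepsilon$, then (7) gives $4\varepsilon\ge c'(4P+1)^{-2s-14}$. ∎

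## E Limitations

These results concern representation, and do not show that training finds the networks constructed here. The emulators use the coordinate input $x$, large weights and fine-scale hidden states. A polylogarithmic parameter count therefore does not imply polylogarithmic evaluation cost.

The constant-factor bound keeps the activations of the emulated network. Replacing the functions used in softmax attention by ReLU networks costs a further factor polynomial in the number of digits required, as in B.1.

Theorem 5.1 is asymptotic and measures worst-case error on Hölder balls for unforced flows. Its ordering agrees with the experiments of Koren & Lanthaler, but it does not identify the mechanism used by their trained models.
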